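# A short proof of the iteration bound for a kernel-based interior-point algorithm for absolute value equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Chalekh and Djeffal proposed a primal-dual interior-point algorithm for $Ay-|y|=b$, where all singular values of $A$ are larger than 1. It uses a kernel function with parameter $p>1$ and starts from a strictly feasible point near the central path. We give a short, self-contained proof of their iteration bound, for the same default step size and every $p>1$, with the constant 296 in place of 336. This form of the bound assumes that the initial barrier parameter is at most 1 and that $\log(n/\varepsilon)$ is at least the update parameter $\theta$. These normalizations are implicit in the original statement, and we also give a bound without them. The proof treats the Newton step as a gradient step whose error is the gap between an arithmetic and a geometric mean. It uses no inverse functions and no exponential convexity, a property that this kernel lacks for $p=1.01$.

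Key Words: Absolute value equation, kernel function, primal-dual interior-point algorithm, exponential convexity, large- and small-update methods.

**Contents**

1. Introduction
2. Preliminaries and problem setting
3. The feasible interior-point algorithm for AVE
4. Analysis of the algorithm
5. Conclusion

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $y\in\mathbb R^n$ with

$$Ay-|y|=b. \tag{1.1}$$

Equations of this kind were studied by *Rohn* [13]. *Mangasarian and Meyer* [10] related (1.1) to the linear complementarity problem (LCP) and proved unique solvability when all singular values of $A$ are larger than 1. The LCP is then monotone, so interior-point methods apply; see *Achache and Hazzam* [1].

The bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update methods is due to *Peng, Roos and Terlaky* [12], who also gave a simplified analysis for one particular kernel [11]. *Bai, El Ghami and Roos* [2] developed the now standard scheme for eligible kernel functions. *Lesaja and Roos* [8] and *El Ghami and Steihaug* [5] extended it to LCPs. *Chalekh and Djeffal* [4] applied this scheme to (1.1) with the kernel

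$$\psi(t)=\frac{t^2-1}{2}+\frac{\exp\big((p-1)(1-t)\big)+t^{1-p}-2}{2(p-1)},\qquad t>0,\quad p>1. \tag{1.2}$$

Their main result [4, Theorem 4.3] is the iteration bound $336\,p\,\Psi_0^{(p+1)/(2p)}\,\theta^{-1}\log(n/\varepsilon)$, where $\Psi_0$ bounds the proximity after an update of the barrier parameter.

The scheme of [2] has three main parts. One first verifies four differential inequalities for $\psi$. One of them gives *exponential convexity*,

$$\psi(\sqrt{t_1t_2})\le\tfrac12\big(\psi(t_1)+\psi(t_2)\big). \tag{1.3}$$

Next, (1.3) provides a majorant of the proximity along the step, and this majorant is studied through the inverse of $-\psi'/2$. Finally, the update of the barrier parameter is controlled by a constrained maximization theorem and by estimates for the inverse of $\psi$.

All kernel-based large-update analyses known to us use (1.3), at least on the range visited by the iterates, as in [3]. The recent analyses of *Lee and Yun* [7] and of *Ma, Végh and Vladu* [9] work outside this scheme, but they concern other algorithms, which take full steps with small updates.

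We prove the theorem of [4] without any of these three parts. After a step, the scaled iterate is the geometric mean of two vectors, and their arithmetic mean is an ordinary gradient step. We show that passing from one mean to the other loses at most a third of the decrease guaranteed for the gradient step. The update of the barrier parameter is estimated directly. No external result beyond elementary calculus and linear algebra is needed for the iteration bound. The argument also closes a gap: (1.3), which [4] uses for all $p>1$, is false for $p=1.01$ (Remark 3.1). Two normalizations left implicit in [4] are stated in Theorem 4.2, and Remark 4.1 shows that neither can simply be dropped.

Several ingredients are standard, and we reprove them for completeness. Lemma 3.1 is the usual estimate for monotone problems [6]. Lemma 3.2 and the use of a power of the proximity to count steps come from [2,12], and the argument for Lemma 3.3(b) is familiar in the same literature. The comparison of two values of $\psi'$ in Lemma 4.1 is the idea behind the step size of [2]. What we have not seen elsewhere is the proof of Theorem 4.1 and the coordinatewise proof of Lemma 3.3(a).

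Section 2 recalls the LCP form of (1.1). Section 3 describes the algorithm and the properties of its kernel. Section 4 proves the iteration bound, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, and $\log$ is the natural logarithm. Products, quotients, square roots, minima, absolute values and inequalities of vectors are taken componentwise.

## 2. Preliminaries and problem setting

The following assumption is in force throughout the paper.

**Assumption 1.** *The smallest singular value $\lambda$ of $A$ satisfies $\lambda>1$.*

Call a pair $(x,s)\in\mathbb R^n\times\mathbb R^n$ *feasible* if

$$A(s-x)-(s+x)=b,\qquad x\ge0,\quad s\ge0, \tag{2.1}$$

and *strictly feasible* if moreover $x,s>0$. These vectors are denoted $y_-$ and $y_+$ in [4]. Since $A-I$ is invertible, the equation in (2.1) reads $s=Mx+q$ with $M=(A-I)^{-1}(A+I)$ and $q=(A-I)^{-1}b$. Adding the condition $x^Ts=0$ gives the LCP associated with (1.1).

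The next standard fact explains why one drives $x^Ts$ to zero. It is not needed for counting iterations.

**Proposition 2.1.** *Equation (1.1) has a unique solution $y^*$, and every feasible pair satisfies*

$$\|s-x-y^*\|\le\frac{2\sqrt{x^Ts}}{\lambda-1}.$$

**Proof:** The map $y\mapsto A^{-1}(|y|+b)$ is a contraction with ratio $1/\lambda$, so it has a unique fixed point $y^*$. For $y=s-x$, (2.1) gives

$$A(y-y^*)-(|y|-|y^*|)=s+x-|s-x|=2\min(x,s).$$

The left side has norm at least $(\lambda-1)\|y-y^*\|$, and the right side has norm at most $2\sqrt{x^Ts}$. □

## 3. The feasible interior-point algorithm for AVE

For a strictly feasible pair $(x,s)$ and a barrier parameter $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|,$$

with $\psi$ as in (1.2). In the notation of [4], $\sigma=2\delta$.

### 3.1. Search directions

The search direction $(\Delta x,\Delta s)$ is defined by

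$$A(\Delta s-\Delta x)=\Delta s+\Delta x,\qquad s\,\Delta x+x\,\Delta s=-\mu\,v\,\nabla\Psi(v). \tag{3.1}$$

Its scaled form is $d_x=v\Delta x/x$, $d_s=v\Delta s/s$. In these variables, (3.1) is system (3.8) of [4].

**Lemma 3.1.** *System (3.1) has a unique solution. It satisfies $d_x+d_s=-\nabla\Psi(v)$, and each of $d_x$, $d_s$ and $d_x-d_s$ has norm at most $\sigma$.*

**Proof:** The first equation and Assumption 1 give $\|\Delta s+\Delta x\|\ge\|\Delta s-\Delta x\|$. Hence $d_x^Td_s=\Delta x^T\Delta s/\mu\ge0$, so none of $d_x$, $d_s$, $d_x-d_s$ is longer than

$$d_x+d_s=\frac{s\,\Delta x+x\,\Delta s}{\mu v}.$$

For the homogeneous system this forces $d_x=d_s=0$, so the square system (3.1) is nonsingular. For (3.1) itself, the displayed vector equals $-\nabla\Psi(v)$. □

### 3.2. The algorithm

The default step size of [4, (4.1)] is

$$\alpha=\frac{1}{1+p\,(4\sigma+2)^{\frac{p+1}{p}}}. \tag{3.2}$$

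**Algorithm 1**

**Input:** parameters $p>1$, $\varepsilon>0$, $\tau\ge1$ and $0<\theta<1$; a strictly feasible pair $(x^0,s^0)$ with $\Psi(v^0)\le\tau$ for $\mu^0=(x^0)^Ts^0/n$.

1. Set $(x,s,\mu)=(x^0,s^0,\mu^0)$.
2. While $n\mu\ge\varepsilon$, perform an *outer iteration*:
   - Replace $\mu$ by $(1-\theta)\mu$.
   - While $\Psi(v)>\tau$, perform an *inner iteration*: solve (3.1), compute $\alpha$ from (3.2), and replace $(x,s)$ by $(x,s)+\alpha(\Delta x,\Delta s)$.
3. Return $y=s-x$.

Here $v$ and $\sigma$ always refer to the current $(x,s,\mu)$. As in [4], the complexity is the total number of inner iterations.

### 3.3. The kernel function

Differentiating (1.2) gives

$$\begin{aligned}
\psi'(t)&=t-\tfrac12\Big(\exp\big((p-1)(1-t)\big)+t^{-p}\Big),\\
\psi''(t)&=1+\tfrac12\Big((p-1)\exp\big((p-1)(1-t)\big)+p\,t^{-p-1}\Big).
\end{aligned} \tag{3.3}$$

Thus $\psi(1)=\psi'(1)=0$ and $\psi'(t)<t$. The function $\psi''$ is decreasing and larger than 1, with $\psi''(1)=p+\frac12$.

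**Lemma 3.2.** *For $t>0$ we have $(t-1)^2\le2\psi(t)\le\psi'(t)^2$. Consequently $\|v-e\|^2\le2\Psi(v)\le\sigma^2$.*

**Proof:** Since $\psi''\ge1$, Taylor's formula at 1 gives the first inequality. At $t$ it gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.\qquad\square$$

An update of $\mu$ multiplies $v$ by $\beta=1/\sqrt{1-\theta}$. The next lemma gives the two bounds of [4, Lemma 3.5] for its effect.

**Lemma 3.3.** *If $\Psi(v)\le\tau$, then*

$$\text{(a)}\quad \Psi(\beta v)\le\frac{2p+1}{4(1-\theta)}\big(\theta\sqrt n+\sqrt{2\tau}\big)^2,\qquad
\text{(b)}\quad \Psi(\beta v)\le\frac{2\tau+n\theta+2\sqrt{2n\tau}}{2(1-\theta)}.$$

**Proof:** (a) Put $C=\frac{2p+1}{4(1-\theta)}>\frac12$. We claim that

$$\psi(\beta t)\le C\big(\theta+\sqrt{2\psi(t)}\big)^2\qquad(t>0).$$

If $\beta t\le1$, this follows from $\psi(\beta t)\le\psi(t)$. If $\beta t>1$, then

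$$\psi(\beta t)\le\tfrac12\psi''(1)(\beta t-1)^2=C\big(t-\sqrt{1-\theta}\big)^2,$$

and $0<t-\sqrt{1-\theta}\le\theta+t-1\le\theta+\sqrt{2\psi(t)}$ by Lemma 3.2. Summing the claim over $t=v_1,\dots,v_n$ and applying the triangle inequality in $\mathbb R^n$ gives (a).

(b) The function $\psi(t)-t^2/2$ is decreasing, and $\|v\|\le\sqrt n+\sqrt{2\tau}$ by Lemma 3.2. Therefore

$$\Psi(\beta v)\le\Psi(v)+\frac{\beta^2-1}{2}\|v\|^2\le\tau+\frac{\theta(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}=\frac{2\tau+n\theta+2\theta\sqrt{2n\tau}}{2(1-\theta)},$$

which implies (b). □

**Remark 3.1.** Inequality (1.3) for all $t_1,t_2>0$ says that $\xi\mapsto\psi(\exp\xi)$ is convex, that is, $t\psi''(t)+\psi'(t)\ge0$ for all $t>0$. By (3.3),

$$t\psi''(t)+\psi'(t)=2t+\tfrac12\Big(\big((p-1)t-1\big)\exp\big((p-1)(1-t)\big)+(p-1)t^{-p}\Big).$$

For $p=1.01$ and $t=0.1$, this is less than $0.2+\frac12(-0.999+0.11)<0$. So Lemma 3.1(a) and inequality (3.16) of [4] fail for this $p$, and the theory of eligible kernels does not cover the whole range $p>1$.

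## 4. Analysis of the algorithm

In Sections 4.1 and 4.2 we fix $\mu$ and a strictly feasible pair $(x,s)$, and $\alpha$ is given by (3.2).

### 4.1. The step size α

Put $m=(4\sigma+2)^{-1/p}<1$, so that $1/\alpha=1+p\,m^{-p-1}$.

**Lemma 4.1.** *We have $v_i\ge m+\alpha\sigma$ for every $i$, and*

$$\psi''(t)\le\frac1\alpha,\qquad \psi'(t)\ge-\frac m\alpha\qquad\text{for all }t\ge m. \tag{4.1}$$

**Proof:** From $\exp(1-m)\le1/m$ we get $\exp\big((p-1)(1-m)\big)\le m^{1-p}\le m^{-p}\le m^{-p-1}$. Hence (3.3) gives

$$\psi''(m)\le\frac1\alpha,\qquad -\frac m\alpha\le-m^{-p}\le\psi'(m)\le1-\tfrac12m^{-p}=-2\sigma.$$

Since $\psi''$ decreases and $\psi'$ strictly increases, (4.1) follows. Moreover $\psi'(v_i)\ge-\sigma\ge\psi'(m)$, so $v_i\ge m$ and

$$\sigma\le\psi'(v_i)-\psi'(m)\le\frac{v_i-m}{\alpha}.\qquad\square$$

### 4.2. Decrease of Ψ

**Theorem 4.1.** *The pair $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)$ is strictly feasible, and $v^+=\sqrt{x^+s^+/\mu}$ satisfies*

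$$\Psi(v^+)\le\Psi(v)-\tfrac14\alpha\sigma^2.$$

**Proof:** Let $u=v+\alpha d_x$ and $w=v+\alpha d_s$. By Lemmas 3.1 and 4.1, $u,w\ge me$. Thus $x^+=xu/v$ and $s^+=sw/v$ are positive, and (3.1) preserves the equation in (2.1). The geometric and arithmetic means of $u$ and $w$ are

$$\sqrt{uw}=v^+,\qquad z:=\frac{u+w}{2}=v-\frac\alpha2\nabla\Psi(v).$$

All coordinates of $v$, $z$ and $v^+$ are at least $m$, so (4.1) applies between them.

The first bound in (4.1) and Taylor's formula give

$$\Psi(z)-\Psi(v)\le-\frac\alpha2\sigma^2+\frac1{2\alpha}\Big(\frac{\alpha\sigma}{2}\Big)^2=-\frac38\alpha\sigma^2. \tag{4.2}$$

The gap between the two means satisfies

$$0\le z_i-v_i^+=\frac{(u_i-w_i)^2}{2(\sqrt{u_i}+\sqrt{w_i})^2}\le\frac{(u_i-w_i)^2}{8m}.$$

Hence the second bound in (4.1) and Lemma 3.1 give

$$\Psi(v^+)-\Psi(z)\le\frac m\alpha\cdot\frac{\|u-w\|^2}{8m}=\frac\alpha8\|d_x-d_s\|^2\le\frac18\alpha\sigma^2. \tag{4.3}$$

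Adding (4.2) and (4.3) proves the theorem. □

### 4.3. Complexity analysis

Let $\Psi_0$ be any upper bound for the values of $\Psi(v)$ immediately after the updates of $\mu$. Each update starts from $\Psi(v)\le\tau$, so either bound of Lemma 3.3 may be used.

**Theorem 4.2.** *Let Assumption 1 hold, and run Algorithm 1 with any $p>1$, $\tau\ge1$, $0<\theta<1$ and $\varepsilon>0$. If $\varepsilon>n\mu^0$, it stops at once. Otherwise it stops after at most*

$$148\,p\,\Psi_0^{\frac{p+1}{2p}}\Big(1+\frac1\theta\log\frac{n\mu^0}{\varepsilon}\Big) \tag{4.4}$$

*inner iterations in total. In particular, if $\mu^0\le1$ and $\log(n/\varepsilon)\ge\theta$, the total is at most*

$$296\,p\,\Psi_0^{\frac{p+1}{2p}}\,\frac{\log(n/\varepsilon)}{\theta}. \tag{4.5}$$

**Proof:** Lemma 3.1 and Theorem 4.1 show that all iterations are well defined. Put $\nu=\frac{p+1}{2p}\in(\frac12,1)$. Then $\nu p\ge1$. Also $36^\nu\le36\nu$, because the left side is convex in $\nu$ and the inequality holds at $\frac12$ and at 1.

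An inner iteration starts from $\Psi=\Psi(v)>\tau\ge1$, so $\sigma^2\ge\Psi>1$ by Lemma 3.2. Hence

$$\frac1\alpha\le1+p\,(6\sigma)^{2\nu}\le37\,\nu p\,\sigma^{2\nu}.$$

By Theorem 4.1, the new value $\Psi^+=\Psi(v^+)$ satisfies

$$\Psi-\Psi^+\ge\frac{\sigma^{2-2\nu}}{148\,\nu p}\ge\frac{\Psi^{1-\nu}}{148\,\nu p}.$$

Concavity of $t\mapsto t^\nu$ now gives

$$\Psi^\nu-(\Psi^+)^\nu\ge\nu\,\Psi^{\nu-1}(\Psi-\Psi^+)\ge\frac1{148\,p}.$$

Since the proximity is nonnegative, an outer iteration contains at most $148\,p\,\Psi_0^\nu$ inner iterations.

The $N$-th outer iteration takes place only if $n\mu^0(1-\theta)^{N-1}\ge\varepsilon$. This implies $N\le1+\theta^{-1}\log(n\mu^0/\varepsilon)$ and proves (4.4). Under the two additional conditions, the last factor in (4.4) is at most $2\theta^{-1}\log(n/\varepsilon)$, which gives (4.5). □

**Corollary 4.1.** *Under the conditions of (4.5), the following bounds on the number of inner iterations hold as $n\to\infty$.*

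*(a) Small updates. If $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, the number is $O\big(p^{\frac{3p+1}{2p}}\sqrt n\log\frac n\varepsilon\big)$. For fixed $p$ this is $O(\sqrt n\log\frac n\varepsilon)$.*

*(b) Large updates. If $\tau=O(n)$ and $\theta$ is bounded away from 0 and 1, the number is $O\big(p\,n^{\frac{p+1}{2p}}\log\frac n\varepsilon\big)$. For $p=\frac12\log n$ with $n\ge8$, this is $O(\sqrt n\log n\log\frac n\varepsilon)$.*

**Proof:** In case (a), Lemma 3.3(a) allows $\Psi_0=O(p)$. In case (b), Lemma 3.3(b) allows $\Psi_0=O(n)$. Substitute these in (4.5), and note that $n^{1/(2p)}=\exp(1)$ when $p=\frac12\log n$. □

**Remark 4.1.** Bound (4.5) is Theorem 4.3 of [4] with a smaller constant. That theorem states no conditions on $\mu^0$ and $\varepsilon$, but its proof takes $\theta^{-1}\log(n/\varepsilon)$ as a bound on the number of outer iterations, which presupposes conditions of this kind.

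Neither condition can simply be dropped. Take $A=2I$, $b=0$, $x^0=\sqrt{\mu^0/3}\,e$ and $s^0=3x^0$, so that $v^0=e$. Fix $n$, $p$ and $\tau$. On the set $\{\Psi\le\tau\}$ the coordinates of $v$ are bounded away from zero. Hence, for a fixed $\theta$ close enough to 1, every update of $\mu$ leaves this set and forces an inner iteration. For $\mu^0=1$ and $\varepsilon=n$, the count is then positive although $\log(n/\varepsilon)=0$. For fixed $\varepsilon$, the count tends to infinity with $\mu^0$ although $\Psi_0$ can be kept fixed.

**Remark 4.2.** The proof of Theorem 4.2 also covers any line search that preserves strict feasibility and decreases $\Psi$ at least as much as the default step. At termination, $x^Ts=\mu\|v\|^2<\varepsilon\big(1+\sqrt{2\tau/n}\big)^2$ by Lemma 3.2. Proposition 2.1 therefore shows that the output satisfies

$$\|y-y^*\|\le\frac{2\sqrt\varepsilon\,\big(1+\sqrt{2\tau/n}\big)}{\lambda-1}.$$

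## 5. Conclusion

The iteration bound of [4], with its implicit normalizations, follows from two elementary estimates. A gradient step lowers the proximity by at least $\frac38\alpha\sigma^2$, and replacing an arithmetic mean by a geometric mean raises it by at most $\frac18\alpha\sigma^2$. The argument is valid for every $p>1$, including values for which the kernel is not exponentially convex. Theorem 4.1 uses the kernel only through Lemma 4.1, so it applies to any twice continuously differentiable kernel and step size for which that lemma holds with some $m>0$.
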